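\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Diag}{Diag}

\title[SDP exactness and the maximum principle]{Invariance of SDP exactness via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we consider the region of objective functions for which the Shor relaxation of a quadratic program is exact. Lindberg and Rodriguez proved that this region depends only on the ideal of the constraints, provided their quadratic parts form a complete intersection. We first give a short, self-contained proof of their theorem. It uses no regular sequences, no syzygies and no induction on degrees: the polynomial coefficients relating two sets of generators are replaced by their values at one complex solution. We conclude by recovering the consequences for symmetric and binary quadratic programs.
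\end{abstract}

\maketitle

\section{Introduction}

A quadratically constrained quadratic program is a problem of the form
\begin{equation}
\min_{x\in\RR^n}\ f_0(x)\quad\text{subject to}\quad f_i(x)=0,\ i\in[m], \tag{QCQP}\label{QP}
\end{equation}
where $f_0=x^TCx+2c^Tx$ and $f_i=x^TA_ix+2a_i^Tx+\alpha_i$ have real coefficients, the matrices $C,A_i$ are symmetric, and $[m]=\{1,\dots,m\}$. Each of these functions is linear in the matrix $vv^T$, where $v=(1,x_1,\dots,x_n)^T$. The \emph{Shor relaxation} \cite{Shor} is the semidefinite program (SDP) obtained by replacing $vv^T$ with an arbitrary positive semidefinite matrix whose upper left entry is $1$. An optimal matrix of rank one yields a solution of \eqref{QP}.

Many conditions are known to guarantee such a matrix, for instance in terms of sign patterns \cite{KK} or of an underlying graph \cite{SL}. Cifuentes, Harris and Sturmfels \cite{CHS} fix the constraints $F=(f_1,\dots,f_m)$ and let the objective vary. We write $\cV_\RR(F)$ and $\cV_\CC(F)$ for the real and complex zero sets of $F$, and $H(\lambda)=C-\sum_i\lambda_iA_i$.

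\begin{defn}[{\cite[Def.~3.2]{CHS}, \cite[Def.~1.2]{LR}}]\label{def:exact}
The \emph{SDP exact region} $\cR_F$ is the set of pairs $(C,c)$ for which some $x\in\cV_\RR(F)$ and $\lambda\in\RR^m$ satisfy
\[
H(\lambda)\succ0\qquad\text{and}\qquad c-\sum_{i=1}^m\lambda_ia_i+H(\lambda)x=0.
\]
\end{defn}

This definition refers to the list $F$ itself, and many lists generate the same ideal $\cI(F)\subseteq\RR[x]=\RR[x_1,\dots,x_n]$.

\begin{question}\label{ques}
When do all lists of polynomials of degree at most two that generate $\cI(F)$ have the same SDP exact region?
\end{question}

The main theorem of Lindberg and Rodriguez \cite[Thm.~2.4]{LR} says that this happens whenever the quadratic parts $q_1,\dots,q_m$ of the constraints define a complex variety of dimension $n-m$. Their proof has four steps. First, the $q_i$ form a regular sequence; this rests on Macaulay's unmixedness theorem, that is, on the Cohen--Macaulay property of polynomial rings. Second, a regular sequence has only Koszul syzygies. Third, these two quoted results drive an induction that lowers the degrees of the coefficients in an expression $g=\sum_i r_if_i$. Fourth, a dimension argument shows that the resulting linear change of generators can be reversed.

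The algebraic content of the theorem is a case of Max Noether's fundamental theorem \cite{Noether} in $n$ variables, or of Macaulay's theory of H-bases \cite{Macaulay,MS}. P\l oski's account \cite{Ploski} of Noether's theorem also goes through the Cohen--Macaulay property. There are analytic proofs by means of residue currents \cite{Andersson,Wulcan}, and the case of plane curves of equal degree is studied in \cite{CM}.

We show that Question~\ref{ques} can be treated without this machinery. Given a relation $g=\sum_jb_jg_j$ among quadratics in the ideal, we \emph{freeze its coefficients} at a solution $z$ and consider the error $g-\sum_jb_j(z)g_j$. We may assume that there are finitely many solutions. After homogenizing, the product of their errors tends to zero at infinity along each fiber of the constraint map. By the maximum principle the product is zero, so one of the errors is zero. This argument treats all generating sets alike, and so it replaces all four steps above.

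We prove the required maximum principle by the second derivative test. From algebraic geometry we use only Hilbert's Nullstellensatz, the decomposition of a variety into irreducible components, and the fact that a proper subvariety of an irreducible variety has smaller dimension \cite[Chs.~4 and~9]{CLO}. These serve only to reduce to finitely many solutions.

\begin{rem}
Lemmas~\ref{lem:square} and~\ref{lem:max} below are standard. The latter is a case of the maximum principle on analytic sets \cite{Chirka}, and testing the Laplacian along one well chosen complex line is a familiar device from the theory of $q$-plurisubharmonic functions \cite{HM}. Our contribution is the freezing argument of Proposition~\ref{prop:freeze}, which we have not seen elsewhere. The classical method gives more than Question~\ref{ques} requires, namely degree bounds for every member of the ideal over any field. We do not reprove those bounds.
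\end{rem}

Section~\ref{sec:2} contains the complete proof of the theorem. In Section~\ref{sec:3} we apply it to constraints with symmetry and to binary programs.

\section{Changing the generators of an ideal}\label{sec:2}

We begin with an example showing that some hypothesis on $F$ is needed.

\begin{example}[{\cite[Ex.~2.1]{LR}}]\label{ex:1}
The lists $F=(x_1^2-1,\ x_1x_2-1)$ and $G=(x_1x_2-x_2^2,\ x_2^2-1)$ both generate the ideal $\langle x_1-x_2,\ x_2^2-1\rangle$. The objective $x_1^2-2x_1-2x_2$ lies in $\cR_G$, as one sees by taking $x=(1,1)$ and $\lambda=(0,-1)$. It does not lie in $\cR_F$, since for $F$ the lower right entry of $H(\lambda)$ is zero for every $\lambda$. \hfill$\diamond$
\end{example}

In this example the real linear spans of $F$ and $G$ differ. That is the only possible obstruction.

\begin{prop}\label{prop:span}
If $F$ and $G$ are lists in $\RR[x]_{\le2}$ with $\Span_\RR F=\Span_\RR G$, then $\cR_F=\cR_G$.
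\end{prop}

\begin{proof}
Definition~\ref{def:exact} says that for some $f\in\Span_\RR F$, the function $f_0-f$ has a positive definite Hessian and a critical point in $\cV_\RR(F)$. The set $\cV_\RR(F)$ is also determined by $\Span_\RR F$.
\end{proof}

To compare spans we work over $\CC$. For $f_i\in\CC[x]_{\le2}$ we write $f_i=q_i+p_i$, where $q_i$ is a quadratic form and $\deg p_i\le1$. The first lemma completes $F$ to a square system.

\begin{lem}\label{lem:square}
If $\cV_\CC(q_1,\dots,q_m)$ has dimension $n-m$, then there are $f_{m+1},\dots,f_n\in\CC[x]_{\le2}$ such that $\cV_\CC(q_1,\dots,q_n)=\{0\}$ and $\cV_\CC(f_1,\dots,f_n)$ is finite.
\end{lem}

\begin{proof}
A cone of positive dimension is cut down to a cone of smaller dimension by any linear form that vanishes identically on none of its components. So $n-m$ linear forms cut $\cV_\CC(q_1,\dots,q_m)$ down to $\{0\}$. Let $f_{m+1},\dots,f_n$ be their squares.

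By the Nullstellensatz, each monomial of large degree $d$ equals $\sum_ir_iq_i$ for some forms $r_i$ of degree $d-2$. Modulo $f_1,\dots,f_n$ it equals $-\sum_ir_ip_i$, which has smaller degree. Thus $\CC[x]/\langle f_1,\dots,f_n\rangle$ is finite dimensional. Each $x_j$ therefore satisfies a nonzero univariate polynomial on $\cV_\CC(f_1,\dots,f_n)$, so this set is finite.
\end{proof}

The second lemma is the maximum principle. We write $|\cdot|$ for the Euclidean norm.

\begin{lem}\label{lem:max}
Let $E:\CC^{n+1}\to\CC^n$ and $u:\CC^{n+1}\to\CC$ be polynomial maps, and suppose $u(P)\ne0$. For every $R>|P|$ there is a point $X$ with
\[
|X|=R,\qquad E(X)=E(P),\qquad |u(X)|\ge|u(P)|.
\]
\end{lem}

\begin{proof}
We may assume $E(P)=0$. For $k\ge1$, let $X_k$ maximize
\[
\varphi_k(X)=\log|u(X)|+\tfrac1k|X|^2-k|E(X)|^2
\]
on the ball $|X|\le R$. The maximum exists because $e^{\varphi_k}$ is continuous, and
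\begin{equation}\label{eq:lower}
\varphi_k(X_k)\ge\varphi_k(P)\ge\log|u(P)|.
\end{equation}
In particular $u(X_k)\neq0$. The Jacobian of $E$ at $X_k$ is an $n\times(n+1)$ matrix, so its kernel contains a unit vector $v$. A holomorphic function $\psi$ of one variable satisfies $\Delta|\psi|^2=4|\psi'|^2$, and $\Delta\log|\psi|=0$ where $\psi\ne0$. Hence the function $t\mapsto\varphi_k(X_k+tv)$ of $t\in\CC$ has Laplacian $4/k>0$ at $t=0$. This rules out an interior maximum, so $|X_k|=R$.

Since $u$ is bounded on the ball, \eqref{eq:lower} gives $E(X_k)\to0$. It also gives $\log|u(X_k)|\ge\log|u(P)|-R^2/k$. Take $X$ to be any limit point of the $X_k$.
\end{proof}

We now come to the main step.

\begin{prop}\label{prop:freeze}
Suppose $\cV_\CC(q_1,\dots,q_m)$ has dimension $n-m$. Let $g,g_1,\dots,g_N$ be polynomials of degree at most two in the ideal $\langle F\rangle\subseteq\CC[x]$, and let $g=\sum_jb_jg_j$ with $b_j\in\CC[x]$. Then
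\[
g=\sum_{j=1}^N b_j(z)\,g_j\qquad\text{for some }z\in\cV_\CC(F).
\]
\end{prop}

\begin{proof}
Appending polynomials to $F$ enlarges $\langle F\rangle$ and shrinks $\cV_\CC(F)$. So by Lemma~\ref{lem:square} we may assume that $m=n$, that $\cV_\CC(q_1,\dots,q_n)=\{0\}$, and that $Z=\cV_\CC(F)$ is finite. For $h\in\CC[x]_{\le2}$ let $\hat h(x_0,x)=x_0^2\,h(x/x_0)$ be its homogenization, and put $\hat F=(\hat f_1,\dots,\hat f_n):\CC^{n+1}\to\CC^n$. Define
\[
h_z=g-\sum_jb_j(z)\,g_j\quad(z\in Z),\qquad u=\prod_{z\in Z}\hat h_z .
\]
It suffices to show that $u=0$, since then one of its factors is zero.

Suppose $u(P)\ne0$, and let $y=\hat F(P)$. Lemma~\ref{lem:max} gives points $X_k=(t_k,w_k)\in\CC\times\CC^n$ with
\[
|X_k|\to\infty,\qquad \hat F(X_k)=y,\qquad |u(X_k)|\ge|u(P)|.
\]
After passing to a subsequence, $X_k/|X_k|$ converges to a unit vector $(t,w)$, and $\hat F(t,w)=\lim y/|X_k|^2=0$. We have $t\ne0$, because $\hat f_i(0,w)=q_i(w)$ and the $q_i$ have no common zero other than $0$. So for large $k$ the points $z_k=w_k/t_k$ are defined, and they converge to $\zeta=w/t\in Z$.

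If $h=\sum_ir_if_i$ is any member of $\langle F\rangle$ of degree at most two, then
\[
\hat h(X_k)=t_k^2\,h(z_k)=\sum_ir_i(z_k)\,t_k^2f_i(z_k)=\sum_ir_i(z_k)\,y_i
\]
is bounded as $k\to\infty$. This applies to every $g_j$ and every $h_z$. Thus all factors of $u(X_k)$ are bounded, and the factor indexed by $\zeta$ is
\[
\hat h_\zeta(X_k)=\sum_j\bigl(b_j(z_k)-b_j(\zeta)\bigr)\,\hat g_j(X_k)\longrightarrow0 .
\]
Hence $u(X_k)\to0$, which contradicts $|u(X_k)|\ge|u(P)|>0$.
\end{proof}

\begin{thm}[{Lindberg--Rodriguez \cite[Thm.~2.4]{LR}}]\label{thm:main}
Let $F=(f_1,\dots,f_m)$ be a list in $\RR[x_1,\dots,x_n]_{\le2}$ with $m\le n$, and let $q_i$ be the homogeneous part of degree two of $f_i$. Suppose $\cV_\CC(q_1,\dots,q_m)$ has dimension $n-m$. Then every list $G=(g_1,\dots,g_N)$ in $\RR[x]_{\le2}$ with $\cI(G)=\cI(F)$ satisfies
\[
\Span_\RR G=\cI(F)\cap\RR[x]_{\le2}\qquad\text{and}\qquad\cR_G=\cR_F.
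\]
\end{thm}

\begin{proof}
Any $g\in\cI(F)\cap\RR[x]_{\le2}$ can be written as $g=\sum_jb_jg_j$. By Proposition~\ref{prop:freeze} the $b_j$ can be replaced by complex constants, and taking real parts of coefficients gives $g\in\Span_\RR G$. The opposite inclusion is clear. The first equality holds in particular for $G=F$, so the second follows from Proposition~\ref{prop:span}.
\end{proof}

Note that $\cI(F)$ need not be radical, $\cV_\RR(F)$ may be empty, and $N$ is arbitrary. The next example shows where the hypothesis enters the proof.

\begin{example}
Take $F=(x_1^2-1,\ x_1x_2-1)$ as in Example~\ref{ex:1}, and consider the relation
\[
x_2^2-1=-x_2^2\,f_1+(x_1x_2+1)\,f_2 .
\]
Freezing its coefficients at either solution $z=\pm(1,1)$ leaves the error $h_z=(x_1-x_2)^2$. The fiber $\hat F=(0,1)$ contains the curve $(x_0,x_1,x_2)=(s,\,s,\,s+1/s)$, on which $\hat h_z=1/s^2$. As $s\to\infty$ the curve escapes in the direction $(1,1,1)$, which comes from a solution, and $\hat h_z\to0$ as in the proof. As $s\to0$ it escapes in the direction $(0,0,1)$, which comes from a common zero of $q_1=x_1^2$ and $q_2=x_1x_2$, and $\hat h_z$ is unbounded. The hypothesis of Theorem~\ref{thm:main} excludes this second way of escaping. \hfill$\diamond$
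\end{example}

\section{Symmetry and binary quadratic programs}\label{sec:3}

In this section we record how Theorem~\ref{thm:main} combines with the change of coordinates used in \cite[Sec.~3]{LR}. For $z\in\cV_\RR(F)$, let $S_z$ be the set of $(C,c)$ satisfying Definition~\ref{def:exact} with $x=z$, so that $\cR_F=\bigcup_zS_z$.

\begin{cor}\label{cor:sym}
Let $F$ be as in Theorem~\ref{thm:main}, and let $M\in GL_n(\RR)$ satisfy $\cI(F\circ M^{-1})=\cI(F)$. Then $(C,c)\mapsto(M^{-T}CM^{-1},M^{-T}c)$ maps $S_z$ onto $S_{Mz}$ for every $z\in\cV_\RR(F)$.
\end{cor}

\begin{proof}
The map sends $f_0$ to $f_0\circ M^{-1}$. Suppose $f\in\Span_\RR F$, and $f_0-f$ has a positive definite Hessian and critical point $z$. Then $(f_0-f)\circ M^{-1}$ has a positive definite Hessian and critical point $Mz\in\cV_\RR(F)$. By Theorem~\ref{thm:main}, $f\circ M^{-1}\in\Span_\RR F$. So $S_z$ maps into $S_{Mz}$, and the same argument for $M^{-1}$ gives equality.
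\end{proof}

\begin{example}
The binary constraints $f_i=x_i^2-1$, $i\in[n]$, satisfy the hypothesis of Theorem~\ref{thm:main}. At $\mathbf 1=(1,\dots,1)$, Definition~\ref{def:exact} forces $\lambda=c+C\mathbf 1$, so
\[
S_{\mathbf 1}=\{(C,c)\ :\ C-\Diag(c+C\mathbf 1)\succ0\}.
\]
Apply Corollary~\ref{cor:sym} with $M=\Diag(z)$ for $z\in\{-1,+1\}^n$. It shows that $\cR_F$ is the union of the $2^n$ images of $S_{\mathbf 1}$ under the sign changes $c_{ij}\mapsto z_iz_jc_{ij}$, $c_i\mapsto z_ic_i$. This is the description in \cite[Thm.~4.1]{LR}, and by Theorem~\ref{thm:main} it holds for every list of quadratic generators of $\cI(F)$. \hfill$\diamond$
\end{example}

\end{document}
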